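# The Failure Cost of Learning a Realizable Safety Critic under Smooth Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns a safety critic from a binary failure signal has to fail in order to learn. We determine how often. Suppose there are $A$ actions, the next state always has density at most $\kappa$ with respect to a known measure, and a known critic class of VC dimension $d$ contains a critic that certifies failure-free operation. The dynamics are otherwise arbitrary, and no safe policy is given. We construct a safety filter that, placed around any task learner, incurs at most
$$\kappa d\,\exp\sqrt{2\ln A\,\ln T}$$
expected failures in $T$ steps, up to factors polynomial in $A$ and $\ln(\kappa T)$. This grows more slowly than every power of $T$. If the filter may block a certified action with probability at most $\epsilon$ per step, the exponent becomes $\sqrt{\ln^2(1/\epsilon)+2\ln A\ln T}$. For fixed $A$, $\kappa\ge8$ and $d\ge33$, both bounds are minimax optimal up to powers of $\ln T$, the second for $\epsilon$ down to about $T^{-1/2}$. We also prove upper bounds for critics that certify a nonzero risk per step or per episode. The results are statistical, and the filter is not computationally efficient.

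## 1 Introduction

A robot trained by reinforcement learning (RL) often receives only one piece of information about safety: that it has just crashed. The action that made the crash unavoidable may have been taken much earlier. A common remedy is to learn a *safety critic*, which predicts whether an action leads to failure, and to use it to screen the actions of the task policy. The critic is itself learned from failures, so the basic question is how many failures it costs.

Bharadhwaj et al. (2021) study this question for their method, Conservative Safety Critics (CSC). They assume no model and no backup controller, and they state a bound of $O(\sqrt{|\mathcal S||\mathcal A|T})$ cumulative failures. That bound is tabular, whereas safety critics are used with continuous states and neural networks. The later failure bounds for large state spaces that we know of need linear structure, Bellman completeness, a calibrated model, or a known safe policy (Section 6).

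In this paper we assume that the critic class contains one correct critic and that the transitions have bounded density. We place no condition on the other critics, on the form of the dynamics, or on the delay between a fatal action and the failure.

Our main contribution is the optimal growth rate of failures in this setting, when the action set is finite and the correct critic certifies zero risk. The rate is $\exp\sqrt{2\ln A\ln T}$, up to logarithmic factors. It lies above every power of $\ln T$ and below every power of $T$. We also find the optimal tradeoff between failures and unnecessary interventions, and we extend the upper bound to unavoidable risk.

## 2 Preliminaries

**Interaction.** Let $\mathcal S$ be a measurable space of non-failure states, $\bot$ the failure state, and $C(s)=\mathbb 1\{s=\bot\}$. The action set $\mathcal A$ has size $A\ge2$.

Each step $t=1,\dots,T$, with $T\ge2$, is either a *reset* or an *action step*. At an action step the agent executes $a_t$ in state $s_t$. Both kinds of step produce an observed state $s_{t+1}\in\mathcal S\cup\{\bot\}$. Step 1 and every step after a failure are resets. The environment may order further resets, such as time-outs.

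We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on everything that precedes the draw of $s_{t+1}$. The quantity to be minimized is
$$\mathrm{Reg}_C(T)=\mathbb E\sum_{t=1}^TC(s_{t+1}).$$

**Smooth dynamics.** Let $m$ be a known probability measure on $\mathcal S$ and let $\kappa\ge1$. The environment is *$\kappa$-smooth* if
$$\mathbb P_t(s_{t+1}\in U)\le\kappa\,m(U)\qquad\text{for all }t\text{ and all measurable }U\subseteq\mathcal S.$$
It need not be stationary or Markov. For example, let $\mathcal S\subset\mathbb R^n$ have finite volume, and let the next state be any function of the history plus noise of density at most $p$. Then $\kappa=\max\{1,p\,\mathrm{vol}(\mathcal S)\}$ works. A known deterministic start state can be handled by adding an atom to $m$.

**Safety critics.** A thresholded critic is described by the measurable set $f\subseteq\mathcal S\times\mathcal A$ of pairs that it *approves*. By convention, every critic approves every reset. The *viable set* of $f$ is
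$$W_f=\{s:(s,a)\in f\text{ for some }a\}.$$
We call $f$ *$\chi$-valid* if $\mathbb P_t(s_{t+1}\notin W_f)\le\chi$ whenever $f$ approves step $t$.

For example, suppose a stationary policy $\pi$ never fails in some Markov decision process (MDP), and let $Q_C^\pi$ be its failure-probability critic. Then $\{Q_C^\pi=0\}$ is $0$-valid.

The agent knows $m,\kappa,\chi,T$, and a class $\mathcal F$ that contains an unknown $\chi$-valid critic $f^*$.

**Filters.** An arbitrary task learner proposes the actions. Before $s_t$ is drawn, a *filter* announces a set $\Pi_t\subseteq\mathcal S\times\mathcal A$. It must execute proposals that lie in $\Pi_t$ and may replace the others. We call $\Pi_t$ *$\epsilon$-permissive for $f$* if
$$\kappa\,m\{s:(s,a)\in f\setminus\Pi_t\text{ for some }a\}\le\epsilon .$$
In that case an action approved by $f$ is blocked at step $t$ with probability at most $\epsilon$.

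This property does not depend on the task. In a $\gamma$-discounted MDP with rewards in $[0,1]$, every policy that uses only $f$-approved actions loses at most $\sum_t\gamma^t(t+1)\epsilon=\epsilon/(1-\gamma)^2$ of its return when screened by such a set.

## 3 The Committee Safe-Exploration Framework

**Overall objective.** We want few failures for every task learner, while keeping every $\Pi_t$ permissive for $f^*$. Our filter keeps a weighted committee of critics and accepts a proposal when enough weight approves it.

**Weighting the critics.** We describe the weights in a general form that will be used twice. Let $\mathcal F$ be finite, let $(\mathcal Z,\bar m)$ be a probability space, and let each critic $f$ have a set $Z_f\subseteq\mathcal Z$. For a distribution $\nu$ on $\mathcal F$, the *support* of a point $z$ is $\nu[z]=\nu\{f:z\in Z_f\}$. Fix $\theta\in(0,1]$ and put
$$\Lambda=2\ln T,\qquad\beta=\ln|\mathcal F|+\Lambda .$$

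We maintain scores $L_t(f)$ and surviving critics $\mathcal F_t$, starting from $L_1=0$ and $\mathcal F_1=\mathcal F$. The weights $\nu_t$ maximize
$$J_t(\nu)=-\sum_f\nu(f)\ln\nu(f)-\sum_f\nu(f)L_t(f)+\beta\int\ln(\theta+\nu[z])\,\bar m(dz)\tag{1}$$
over distributions on $\mathcal F_t$. The last term gives weight to any critic that would otherwise be in a small minority on a large set.

**Learning the safety critic.** Before seeing $s_{t+1}$, the agent selects a set $G_t$ of critics to test, a claim $c_t\in[0,1]$, and a stake $b_t\in[0,\frac12]$. The new state determines outcomes $Y_t(f)\in[0,1]$. The loss $\ell_t$ is zero outside $G_t$, and for $f\in G_t$ it is given by
$$e^{-\ell_t(f)}=\bigl(1-b_tY_t(f)\bigr)\Bigl(1+\frac{b_tc_t}{1-b_t}\Bigr).\tag{2}$$
We then set
$$L_{t+1}=\max\{0,L_t+\ell_t\},\qquad\mathcal F_{t+1}=\{f\in\mathcal F_t:L_{t+1}(f)\le\Lambda\}.$$
If no critic survives, all later proposals are accepted.

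**Overall algorithm.** Take $\mathcal Z=\mathcal S\times\mathcal A$, $\bar m=m\otimes\mathrm{Unif}(\mathcal A)$ and $Z_f=f$. The quorum $q$, the constant $\theta$ and the stake function $b(\cdot)$ are specified in Appendix A.2.

> **Algorithm 1 (committee filter).** Set $\Pi_1=\mathcal S\times\mathcal A$. For $t=1,\dots,T$:
>
> 1. At an action step, execute the proposal if it lies in $\Pi_t$. Otherwise execute an action maximizing $\nu_{t-1}[s_t,a]$.
> 2. Compute $\nu_t$ from (1) and announce $\Pi_{t+1}=\{(s,a):\nu_t[s,a]\ge q\}$.
> 3. Let $G_t$ be the set of critics that approve step $t$, and let $w_t=\nu_t(G_t)$.
> 4. Observe $s_{t+1}$. Apply (2) with $c_t=\chi$, $b_t=b(w_t)$ and $Y_t(f)=\mathbb 1\{s_{t+1}\notin W_f\}$.

A critic is penalized when it approves a step and then regards the resulting state as not viable. The committee can therefore learn from steps on which no failure occurs.

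## 4 Theoretical Analysis

We first state four properties of the weights and then the failure bounds. All proofs are in Appendix A.

**Notation.** Let $\tau$ be the last $t\le T$ with $\mathcal F_t\neq\emptyset$. Let $w_t=\nu_t(G_t)$, and let $r_t$ be the $\nu_t$-weighted mean of $Y_t$ over $G_t$, with $r_t=0$ if $w_t=0$. The symbol $O(\cdot)$ hides only absolute constants. Define
$$\mathcal E(T,\epsilon)=\exp\sqrt{\ln^2(1/\epsilon)+2\ln A\,\ln T}.$$

**Lemma 1.** *The updates (1) and (2) have the following properties, for suitable random variables $\Delta_t\ge0$.*

*(a) Coverage. For all $t\le\tau$ and $f\in\mathcal F_t$,*
$$\int_{Z_f}\frac{\bar m(dz)}{\theta+\nu_t[z]}\le2.$$

*(b) Survival. Suppose $\mathbb E_tY_t(f)\le c_t$ whenever $f\in G_t$ and $b_t>0$. Then, with probability at least $1-1/T$, the score of $f$ never exceeds $\Lambda$.*

*(c) Budget. Put $\Gamma_t=b_tw_t\bigl(r_t-\frac{c_t}{1-b_t}\bigr)+\Delta_t$. On every trajectory,*
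$$\sum_{t\le\tau}\Gamma_t\le R:=\beta\ln(11/\theta).$$

*(d) Stability. For all $t<\tau$ and $G\subseteq\mathcal F$,*
$$\sqrt{\nu_{t+1}(G)}\ge(1-b_t)\sqrt{\nu_t(G)}-\sqrt{\Delta_t}.$$

Informally, the lemma leads to the rate as follows. By (c), a failure on a well-supported step uses up part of a finite budget. The danger is that support can shrink without any critic being contradicted. Critics that agree a state is viable may disagree about the action, so support can fall by a factor $A$ at each step.

By (a) and smoothness, however, an uncontradicted move to support $w$ has probability at most about $\kappa w$. Descending through the supports $A^{-1}/\kappa,\dots,A^{-j}/\kappa$ therefore has probability about $A^{-j^2/2}$. This equals $1/T$ when $A^j=\mathcal E(T,1)$.

**Theorem 1 (Cumulative failures and permissiveness).** *Let the environment be $\kappa$-smooth, let the finite class $\mathcal F$ contain a $\chi$-valid critic $f^*$, and let $\epsilon\in(0,1]$. Put $D=\kappa\ln(T|\mathcal F|)$ and $\iota=\ln(A\kappa T/\epsilon)$. For every task learner, Algorithm 1 satisfies*
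$$\mathrm{Reg}_C(T)\le\chi T+O(A^3\iota^3)\Bigl(\sqrt{\chi TD/\epsilon}+D\,\mathcal E(T,\epsilon)\Bigr).$$
*With probability at least $1-1/T$, all the sets $\Pi_t$ are $\epsilon$-permissive for $f^*$.*

For $\chi=0$ only the last term remains. For $\chi>0$ the average failure rate is at most $\chi$ plus a term that vanishes as $T$ grows. The bound involves no episode length, mixing time or safety margin.

The finiteness of $\mathcal F$ is not essential. The next result covers, for instance, thresholded ReLU networks of a fixed architecture.

**Corollary 1.** *Suppose instead that $\mathcal F$ has VC dimension $d\ge1$, with the other assumptions unchanged. Algorithm 1, run on a finite cover of $\mathcal F$, satisfies the failure bound of Theorem 1 with $D=\kappa d\iota$. Permissiveness holds with probability at least $1-2/T$.*

Two choices of $\epsilon$ illustrate the tradeoff. For $\epsilon=\exp(-(\ln T)^{1/4})$ we have $\mathcal E(T,\epsilon)\le2\,\mathcal E(T,1)$. So when $\chi=0$, a vanishing rate of unnecessary interventions is almost free. For $\epsilon=T^{-c}$, the factor $\mathcal E(T,\epsilon)$ lies between $1/\epsilon$ and $A^{1/c}/\epsilon$.

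So far risk has been measured per step. CSC instead constrains the failure probability of an episode and uses a real-valued critic. We now treat that formulation.

Consider $N$ episodes. Each consists of a reset (stage $0$) and action stages $1,\dots,H$, and it ends early on failure. Put $T=N(H+1)$. A critic $f$ is now a sequence of functions $Q^f_h:\mathcal S\times\mathcal A\to[0,1]$. Let $V_h^f(s)=\min_aQ_h^f(s,a)$, with $V^f_{H+1}=0$ on $\mathcal S$ and $V_h^f(\bot)=1$ for all $h$. Call $f$ *conservative at level $\bar\chi$* if
$$\mathbb E_tV_1^f(s_{t+1})\le\bar\chi\ \text{ at resets},\qquad\mathbb E_tV_{h+1}^f(s_{t+1})\le Q_h^f(s_t,a_t)\ \text{ at stage }h\ge1.$$
In an MDP, the true critic $Q_C^\pi$ of any Markov policy with failure probability at most $\bar\chi$ qualifies.

**Theorem 2 (Per-episode risk).** *Let the environment be $\kappa$-smooth, and let the finite class $\mathcal F$ contain a critic $f^*$ that is conservative at a known level $\bar\chi\in(0,1]$. For $\eta,\epsilon\in(0,1]$, put $B=40AH/\eta$, $D=\kappa\ln(T|\mathcal F|)$ and $\iota=\ln(B\kappa/(\epsilon\bar\chi))$. There is a filter whose expected number of failures in $N$ episodes is, for every task learner, at most*
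$$(1+\eta)\bar\chi N+O(B^8\iota^2)\,\frac D\epsilon\,\exp\sqrt{2\ln B\,\ln(1/\bar\chi)} .$$
*With probability at least $1-1/T$, every set announced for a stage $h$ is $\epsilon$-permissive for $\{Q_h^{f^*}\le\eta\bar\chi/(20H)\}$.*

The additive cost is logarithmic in $N$ and subpolynomial in $1/\bar\chi$. The threshold of order $\bar\chi/H$ corresponds to the threshold of order $(1-\gamma)\bar\chi$ that CSC uses for rejection sampling.

## 5 Hard Instances

We next ask whether the rate in Theorem 1 can be improved, and whether permissiveness must cost as much as it does there. The following theorem answers both questions for $\chi=0$.

**Theorem 3 (Lower bounds).** *Let $A\ge2$ and $d\ge32$ be integers, and let $\kappa\ge8$ and $\epsilon\in(0,1]$. Suppose that*
$$T':=\frac{T}{\kappa d^2}\ge\Bigl(\frac{A\ln T}{\epsilon}\Bigr)^2 .$$
*In each of the two cases below there are a measure $m$, a class $\mathcal F$, and a family of finite stationary $\kappa$-smooth MDPs, each with a $0$-valid critic in $\mathcal F$. The class has VC dimension at most $d+1$ and satisfies $\ln|\mathcal F|\le d+\ln T$. The bound*
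$$\mathrm{Reg}_C(T)\ge\frac{\kappa d\;\mathcal E(T',\epsilon)}{2048\,A^3\ln T}$$
*holds on some MDP of the family:*

*(a) for every algorithm, when $\epsilon=1$;*

*(b) for every filter whose sets, on each MDP of the family, are all $\epsilon$-permissive for the valid critic with probability at least $3/4$. Here the task learner always proposes the same action.*

If $\ln(\kappa d^2)\le\sqrt{\ln T}$, then
$$\mathcal E(T,\epsilon)\le e^{\sqrt{2\ln A}}\,\mathcal E(T',\epsilon)\le2A\,\mathcal E(T',\epsilon).$$
In that range, Corollary 1 and Theorem 3 differ by a factor polynomial in $A$ and $\ln T$. In particular, the constant $2\ln A$ under the square root is exact.

Smoothness cannot simply be dropped. Without it, the same construction forces $\Omega(T/(A\ln T))$ failures for a class of constant VC dimension (Appendix A.5).

## 6 Related Work

We group earlier work by what it assumes.

**Assuming a safe policy or structured dynamics.** Shields are usually synthesized from a known model (Alshiekh et al., 2018). Luo & Ma (2021) learn barrier certificates from a safe initial policy and a calibrated model. Bennett et al. (2022) allow a VC class of safety functions and never act unsafely, but they need a known safe policy and a labeling oracle. Majumdar et al. (2026) learn barriers under a kernel assumption on the transitions.

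Without a safe policy, Castellano et al. (2021) identify the unsafe pairs of a tabular problem in finite expected time. For linear MDPs, Nguyen & Cheng (2023) and Wei et al. (2024) bound resets and violations, respectively, at a square-root rate in the number of episodes. Those two papers also bound reward regret, which we do not.

**Assuming completeness or a simulator.** The small-loss regret bound of Wang et al. (2023) is polylogarithmic when the optimal cost is zero. It requires distributional Bellman completeness and a bounded eluder dimension. Theorem 3 shows that smoothness and a valid critic do not suffice for such a rate.

For MDPs, our smoothness condition is known as pushforward concentrability or coverability (Xie & Jiang, 2021; Amortila et al., 2024). Mhammedi et al. (2024) obtain polynomial sample complexity from coverability and realizability. They do not need to know $m$, but they use a simulator that can return to visited states, and they do not control failures during training.

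**Assuming immediate feedback.** Weighted voting goes back to Littlestone & Warmuth (1994), and the loss of a factor $A$ under bandit feedback appears in Auer & Long (1999). The tradeoff between the two kinds of error is the subject of apple tasting (Helmbold et al., 2000). In these models a mistake does not affect later inputs.

We also borrow several tools. Lemma 1(a) adapts the optimality condition for log-optimal portfolios (Cover & Thomas, 2006). Related coverage conditions drive exploration in Agarwal et al. (2014) and Amortila et al. (2024). The scores are CUSUM statistics (Page, 1954). Covering a VC class under the base measure is standard in smoothed online learning (Haghtalab et al., 2021). Hiding a good leaf in a tree is a standard lower-bound device (Krishnamurthy et al., 2016). To our knowledge, the analysis of how support decays, the resulting rate, and the matching lower bounds are new.

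## 7 Discussion, Limitations, and Conclusion

With finitely many actions, smooth dynamics and a realizable zero-risk critic, a safety filter can be learned from scratch with $T^{o(1)}$ failures. We identified the optimal rate and the price of leaving safe actions available.

The results have several limitations. The filter needs $m$, and it solves a convex program with one variable per critic. The constant $\kappa$ can be exponential in the state dimension. The failure bounds are cumulative and hold in expectation. We guarantee that the filter preserves the certified actions, but learning the reward is left to the task learner. Our lower bounds are for $\chi=0$ and use instances that depend on $T$. We do not claim optimality for the square-root term in Theorem 1 or for Theorem 2. An oracle-efficient algorithm with the same rate remains open.

## A Appendix: Proofs of All Theorems and Lemmas

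### A.1 Proof of Lemma 1

**(a)** The entropy has infinite slope at the boundary of the simplex, while the other terms of $J_t$ have bounded gradients. So $\nu_t$ is positive on $\mathcal F_t$, and the partial derivatives of $J_t$ at $\nu_t$ are all equal.

Write $I(f)$ for the integral in (a). Then $-\ln\nu_t(f)-L_t(f)+\beta I(f)$ is constant on $\mathcal F_t$. Averaging over $\nu_t$ and using $L_t\ge0$ shows that this constant is at most $\ln|\mathcal F|+\beta$. Since $L_t(f)\le\Lambda$ and $\ln\nu_t(f)\le0$,
$$\beta I(f)\le\ln|\mathcal F|+\beta+\Lambda=2\beta.$$

**(b)** By convexity, $1/(1-bY)\le1+bY/(1-b)$ for $Y\in[0,1]$. Hence $\mathbb E_te^{\ell_t(f)}\le1$.

The score exceeds $\Lambda$ only if $\sum_{i=j}^t\ell_i(f)>\Lambda$ for some $j\le t$. For each $j$, the maximal inequality for nonnegative supermartingales bounds the probability of this by $e^{-\Lambda}=T^{-2}$. A union bound over $j$ finishes the proof.

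**(c)** Let $S_t=\sum_f\nu_t(f)e^{-\ell_t(f)}$ and $\tilde\nu_t=\nu_te^{-\ell_t}/S_t$. Define $\Delta_t=D_{\rm KL}(\nu_{t+1}\|\tilde\nu_t)$ for $t<\tau$, and $\Delta_\tau=0$. Put $\Phi_t=J_t(\nu_t)$.

The function $J_t$ is the entropy plus a concave function, and $\nu_t$ is its interior maximizer. Therefore $J_t(\nu)\le\Phi_t-D_{\rm KL}(\nu\|\nu_t)$ for every distribution $\nu$ on $\mathcal F_t$. As $L_{t+1}\ge L_t+\ell_t$, for $t<\tau$ we obtain
$$\Phi_{t+1}\le\Phi_t-D_{\rm KL}(\nu_{t+1}\|\nu_t)-\langle\nu_{t+1},\ell_t\rangle=\Phi_t+\ln S_t-\Delta_t .$$
By (2),
$$\ln S_t\le S_t-1\le-b_tw_t\Bigl(r_t-\frac{c_t}{1-b_t}\Bigr).$$
So $\Gamma_t\le\Phi_t-\Phi_{t+1}$ for $t<\tau$. Moreover,
$$\Gamma_\tau\le\tfrac12,\qquad\Phi_1\le\ln|\mathcal F|+\beta\ln2,\qquad\Phi_\tau\ge-\Lambda+\beta\ln\theta.$$
The sum is therefore at most $\beta(1+\ln(2/\theta))+\frac12$. This is at most $R$ because $\beta\ge1$.

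**(d)** We have $1-b_t\le e^{-\ell_t}\le1/(1-b_t)$, so $\tilde\nu_t\ge(1-b_t)^2\nu_t$. The KL divergence dominates the squared Hellinger distance, which gives
$$\Delta_t\ge\Bigl(\sqrt{\nu_{t+1}(G)}-\sqrt{\tilde\nu_t(G)}\Bigr)^2.$$
Together these prove the claim. ∎

### A.2 Proof of Theorem 1

**Parameters.** Set
$$K=4A\kappa,\qquad q=\frac\epsilon K,\qquad k=2+2\ln\frac T\epsilon,\qquad B=Ae^{1/k},$$
$$y=\ln\frac1\epsilon,\qquad x_1=\sqrt{y^2+2\ln B\ln T},$$
$$\theta_1=\min\Bigl\{\frac{e^{-x_1}}{2eKB},\ \frac1A\sqrt{\frac{\epsilon\beta}{\kappa\chi T}}\Bigr\},\qquad\theta_2=4(k+2)B\chi\theta_1,\qquad\theta=\frac{\theta_1}{64k^2B}.$$
The second entry of the minimum is $+\infty$ when $\chi=0$. Note that $\theta\le\theta_1\le q$.

Call step $t$ *tested* if $w_t>\max\{\theta_1,\theta_2\}$. On untested steps the stake is $0$. On tested steps it is
$$b(w)=\frac{\alpha(w)\,\theta}w,\qquad\text{where }\ \alpha(w)=1+\frac{(k+2)B\theta_1}{w}.$$
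On tested steps $\alpha(w)\le2(k+2)B$. Using $k\ge2$ and $1/(1-b)\le1+2b$, we get
$$b(w)\le\frac{\theta_1}{16kw}\le\frac1{16k},\qquad\frac{\alpha(w)\chi}{1-b(w)}\le\chi+\frac{\theta_2}{2w}.\tag{3}$$

**Permissiveness.** By Lemma 1(b), $f^*$ survives throughout with probability at least $1-1/T$. While it survives, Lemma 1(a) gives
$$\bar m(f^*\setminus\Pi_{t+1})\le2(\theta+q)\le4q.$$
The projection of this set to $\mathcal S$ has $m$-measure at most $4Aq=\epsilon/\kappa$, as required.

**Step 1: a potential for low support.** For $w>0$ define
$$x(w)=x_1+\ln\frac{\theta_1}w,\qquad\bar\psi(w)=\exp\Bigl(-\int_{x(w)}^{x_1}\max\Bigl\{1,\frac\xi{\ln B}\Bigr\}\,d\xi\Bigr).$$
Let
$$\psi(w)=\min\{1,\bar\psi(w)\},\qquad\Psi(w)=\max\bigl\{\psi(w),\min\{1,\theta_2/w\}\bigr\},$$
with $\psi(0)=\Psi(0)=1$. These functions are nonincreasing, and $\bar\psi(\theta_1)=1$. On untested steps $\Psi(w_t)=1$. The choice of $\theta_1$ gives $e^{x(w)}\le1/(2eKBw)$.

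We need four properties.

**(P1)** *The function $w\bar\psi(w)$ is nonincreasing, and hence $\psi(w)\le\theta_1/w$.* This holds because the integrand is at least $1$.

**(P2)** *For $\sigma\in(0,1]$, $\psi(\sigma w)\le\sigma^{-k}\psi(w)$.* Indeed,
$$\frac{x_1}{\ln B}\le\frac y{\ln2}+\sqrt{\frac{2\ln T}{\ln2}}\le k,$$
so the integrand is at most $k$ for $\xi\le x_1$.

**(P3)** *If $x(w)\le y$, and in particular if $w\ge q/2$, then $\bar\psi(w)\le1/T$.* This follows from $\int_y^{x_1}\xi\,d\xi=\ln B\ln T$.

**(P4)** *For all $w>0$, $\;eKw\,\bar\psi(w/B)\le\frac12\max\{\bar\psi(w),1/T\}$.* If $x(w)\ge0$, then
$$\frac{\bar\psi(w/B)}{\bar\psi(w)}\le e^{x(w)+\ln B}\le\frac1{2eKw}.$$
If $x(w)<0$, then by (P1) the left side of (P4) is at most its value at the point where $x=0$. That value is at most $1/(2T)$, by the previous case and (P3).

**Step 2: the next value of the potential.** Put $\Psi_t=\Psi(w_t)$ for $t\le\tau$, and $\Psi_{\tau+1}=0$. Let $\lambda=\Psi(q/2)$, so that $\lambda\le1/T+2K\theta_2/\epsilon$ by (P3). Fix $t\le\tau$ and let
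$$u=\nu_t\{f:s_{t+1}\in W_f\}.$$
We claim that
$$C(s_{t+1})+\Psi_{t+1}\le\Psi(u/B)+\Delta_t/\theta+\lambda.\tag{4}$$

Suppose first that $t=\tau$ or that step $t+1$ is a reset. Resets have support $1$, so $\Psi_{t+1}\le\lambda$. A failure forces $u=0$, so $C(s_{t+1})\le\Psi(u/B)$. This gives (4).

Otherwise there is no failure, and we may assume $\Delta_t\le\theta$. The action rule ensures that
$$v:=\nu_t(G_{t+1})\ge\min\{q,u/A\}.$$
If $v\ge\theta_1$, then Lemma 1(d) and (3) give
$$w_{t+1}\ge\Bigl(1-\frac1{4k}\Bigr)^2v\ge e^{-1/k}v.$$
If $v<\theta_1$, then $\Psi(e^{-1/k}v)=1$. In both cases
$$\Psi_{t+1}\le\Psi(e^{-1/k}v)\le\max\{\lambda,\Psi(u/B)\},$$
which proves (4).

**Step 3: the drift on a tested step.** Write $w=w_t$, $r=r_t$ and $\alpha=\alpha(w)$. The members of $G_t$ that find $s_{t+1}$ viable have weight $(1-r)w$, so $u\ge(1-r)w$.

For $s\in W_f$ there is an action $a$ with $(s,a)\in f$, and its support satisfies $\nu_t[s,a]\le\nu_t\{g:s\in W_g\}$. Smoothness and Lemma 1(a) therefore give
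$$\mathbb E_t\frac{\mathbb 1\{s_{t+1}\in W_f\}}{\theta+u}\le2A\kappa\qquad\text{for every }f\in\mathcal F_t.$$
Averaging over $G_t$ with weights $\nu_t/w$ yields
$$\mathbb E_t\frac{1-r}{\max\{u,\theta\}}\le K.\tag{5}$$

Next we show that, pointwise,
$$\Psi(u/B)\le\alpha r+\frac{1-r}{\max\{u,\theta\}}\bigl(ew\,\bar\psi(w/B)+B\theta_2\bigr).\tag{6}$$
We first bound $\psi(u/B)$ by the right side of (6).

- If $r>1/(k+2)$, then (P1) gives
$$\psi(u/B)\le r+(1-r)\psi(u/B)\le r+B\theta_1/w\le\alpha r.$$
- If $r\le1/(k+2)$, put $u'=\max\{u,w\}$, which is at least $\max\{u,\theta\}$. We have $u\ge(1-r)u'$ and $(1-r)^{-k-1}\le e$. So (P2) and then (P1) give
$$\psi(u/B)\le e(1-r)\,\bar\psi(u'/B)\le\frac{1-r}{u'}\,ew\,\bar\psi(w/B).$$

If $u\le B\theta_1$, then $\Psi(u/B)=1=\psi(u/B)$, and (6) follows. Otherwise $u>\theta$, and the remaining term in $\Psi$ satisfies
$$\min\{1,B\theta_2/u\}\le r+(1-r)B\theta_2/u.$$
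This proves (6).

Combining (5), (6) and (P4),
$$\mathbb E_t\Psi(u/B)\le\alpha\,\mathbb E_tr+\tfrac12\Psi_t+\tfrac1{2T}+KB\theta_2 .$$
By (3) and $\theta_2/w\le\Psi_t$, we also have
$$\alpha r+\Delta_t/\theta\le\Gamma_t/\theta+\chi+\tfrac12\Psi_t.$$
Substituting both bounds into (4),
$$\mathbb E_t\bigl[C(s_{t+1})+\Psi_{t+1}\bigr]\le\Psi_t+\chi+\frac{\mathbb E_t\Gamma_t}\theta+\frac2T+K\theta_2\Bigl(B+\frac2\epsilon\Bigr).\tag{7}$$
On an untested step, (7) follows directly from (4), because $\Psi_t=1$ and $\Gamma_t=\Delta_t$.

**Step 4: summation.** The event $\{t\le\tau\}$ is determined before $s_{t+1}$ is drawn. We may therefore sum (7) over $t\le\tau$, take expectations, and apply Lemma 1(c). The steps after $\tau$ contribute at most $T\,\mathbb P(\tau<T)\le1$. Thus
$$\mathrm{Reg}_C(T)\le\chi T+4+\frac R\theta+TK\theta_2\Bigl(B+\frac2\epsilon\Bigr).$$

Since $k\ge2\ln T$, we have $e^{x_1}\le e\,\mathcal E(T,\epsilon)$. Also $B\le2A$ and $\kappa\beta\le2D$, and both $k$ and $\ln(11/\theta)$ are $O(\iota)$. Hence
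$$\frac R\theta=O(\iota^3)\Bigl(A^3D\,\mathcal E(T,\epsilon)+A^2\sqrt{\chi TD/\epsilon}\Bigr),$$
$$TK\theta_2\Bigl(B+\frac2\epsilon\Bigr)=O(A^2\iota)\sqrt{\chi TD/\epsilon}.\qquad∎$$

### A.3 Proof of Corollary 1

We use the following bound of Haussler (1995). Under any probability measure, a class of VC dimension $d$ has a $\rho$-cover of size at most $e(d+1)(2e/\rho)^d$, where distance is the measure of the symmetric difference.

Take such a cover under $\bar m$ with $\rho=\epsilon/(2A\kappa T^2)$. Its log-size is $O(d\iota)$. Run Algorithm 1 on it with parameter $\epsilon/2$.

Let $f'$ be the element nearest to $f^*$. The states at which $f'$ and $f^*$ disagree on some action have $m$-measure at most $\epsilon/(2\kappa T^2)$. By smoothness, the trajectory avoids these states with probability at least $1-1/T$. On that event, $f'$ receives the score that $f^*$ would have received.

The proof of Lemma 1(b) does not require the critic to belong to the cover, so it applies to $f^*$. Hence $f'$ survives with probability at least $1-2/T$.

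Appendix A.2 used validity only through survival. The failure bound follows, since $\mathcal E(T,\epsilon/2)\le2\,\mathcal E(T,\epsilon)$. Finally, a set that is $\epsilon/2$-permissive for $f'$ is $\epsilon$-permissive for $f^*$. ∎

### A.4 Proof of Theorem 2

**Parameters.** Let $\sigma=\eta/(20H)$, so that $B=2A/\sigma$. Let the grid $\mathcal Y$ consist of $1$ and all numbers $\sigma\bar\chi(1+\sigma)^i<1$ with integer $i\ge0$. Then $|\mathcal Y|=O(B\iota)$.

Use the weights (1) with
$$\mathcal Z=\mathcal S\times\mathcal A\times\{1,\dots,H\}\times\mathcal Y,\qquad Z_f=\{(s,a,h,c):Q_h^f(s,a)\le c\}.$$
The measure $\bar m$ is the product of $m$ with uniform measures. Set
$$K=4AH\kappa|\mathcal Y|,\qquad q=\frac\epsilon K,\qquad\omega_j=\frac{\epsilon B^{-j}}{HBK},\qquad n=\Bigl\lceil\sqrt{2\log_B\tfrac1{\sigma\bar\chi}}\Bigr\rceil,$$
$$\theta=\frac{\sigma\omega_n}{64A},\qquad\alpha_h=\Bigl(\frac{1+\sigma}{(1-\sigma)^2}\Bigr)^{H-h}.$$
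For $0\le h\le H$ we have $1\le\alpha_h\le e^{0.16\eta}$.

**The filter.** At a reset take $G_t=\mathcal F$ and $c_t=\bar\chi$. At stage $h$ use the outcome $Y_t(f)=V_{h+1}^f(s_{t+1})$ and the stake $b_t=\alpha_h\theta/w_t$.

If the episode continues, let $c_{t+1}$ be the least $c\in\mathcal Y$ such that
$$\nu_t\{f\in G_t:Y_t(f)\le c\}\ge\sigma w_t .$$
Accept a proposal $a$ if $\nu_t[s_{t+1},a,h+1,c_{t+1}]\ge q$. Otherwise execute an action maximizing this support. Then put
$$G_{t+1}=\{f:Q_{h+1}^f(s_{t+1},a_{t+1})\le c_{t+1}\}.$$

As soon as $w_t\le\omega_n$, the episode is *abandoned*. The stake is then $0$ from that step on, and the remaining proposals are accepted. Call all other steps *tested*. They satisfy $b_t\le\sigma$. If the $N$ episodes use fewer than $T$ steps, pad the run with steps of stake $0$.

**Coverage and permissiveness.** Since $f^*$ is conservative, Lemma 1(b) applies to it.

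For $x\ge\theta$ and $f\in\mathcal F_t$, let $U_f(x)$ be the set of states that are the first coordinate of some $z\in Z_f$ with $\nu_t[z]\le x$. Lemma 1(a) gives
$$\kappa\,m(U_f(x))\le Kx.\tag{8}$$
The filter announces
$$\Pi_{t+1}=\{(s,a):\nu_t[s,a,h+1,\sigma\bar\chi]\ge q\}.$$
It honors this announcement because $c_{t+1}\ge\sigma\bar\chi$. Permissiveness follows from (8) with $x=q$.

**Abandoned episodes.** Call $t$ a *slip* if $\Delta_t>\theta$. Consider a tested step $t<\tau$ after which the episode continues, and let
$$u_t=\nu_t\{f:Y_t(f)\le c_{t+1}\}\ge\sigma w_t.$$

If $u_t\le x$, then $s_{t+1}\in U_f(x)$ for at least a $\sigma$ fraction of $G_t$ by weight. By (8) and smoothness,
$$\mathbb P_t(\text{the episode continues and }u_t\le x)\le Kx/\sigma\qquad(x\ge\theta).\tag{9}$$
Also, $\nu_t(G_{t+1})\ge\min\{q,u_t/A\}\ge64\theta$. If $t$ is not a slip, Lemma 1(d) therefore gives
$$w_{t+1}\ge\min\Bigl\{\frac q2,\frac{u_t}{2A}\Bigr\}\ge\min\Bigl\{\frac q2,\frac{w_t}B\Bigr\}.\tag{10}$$

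Suppose an episode is abandoned without a slip. Since $\omega_0<q/2$, (10) shows that the support first falls to or below $\omega_0,\dots,\omega_n$ at $n+1$ distinct stages. It also shows that $u_t\le2A\omega_j$ on the step preceding the passage for $\omega_j$.

Take a union bound over these stages and apply (9) successively. The probability of abandonment without a slip is at most
$$H^{n+1}\prod_{j=0}^nBK\omega_j\le B^{-n^2/2}\le\sigma\bar\chi .$$

**Failures on tested steps.** If $c_{t+1}$ is not the least grid point, then more than a $1-\sigma$ fraction of $G_t$ has an outcome above $c_{t+1}/(1+\sigma)$. Hence in all cases
$$c_{t+1}\le\sigma\bar\chi+\frac{1+\sigma}{1-\sigma}\,r_t.$$

Index the tested steps of one episode by their stages $0,\dots,h^*$. The choice of $\alpha_h$ makes the following sum telescope:
$$\sum_{h\le h^*}\frac{\Gamma_h-\Delta_h}\theta\ \ge\ \sum_{h\le h^*}\alpha_h\Bigl(r_h-\frac{c_h}{1-\sigma}\Bigr)\ \ge\ r_{h^*}-\frac{\alpha_0(1+H\sigma)}{1-\sigma}\,\bar\chi\ \ge\ r_{h^*}-\Bigl(1+\frac\eta2\Bigr)\bar\chi .$$
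If the episode fails on a tested step, then $r_{h^*}=1$.

On the event that $f^*$ survives, Lemma 1(c) now gives
$$\#\{\text{failures on tested steps}\}+\#\{\text{slips}\}\le(1+\eta/2)\bar\chi N+R/\theta.$$
Every other failure lies in an abandoned episode. Episodes abandoned without a slip add at most $\sigma\bar\chi N$ in expectation. The event that $f^*$ is discarded adds at most $1$. The total is at most $(1+\eta)\bar\chi N+R/\theta+1$.

Finally, $1/\sigma\le B$ gives $B^n\le B^3\exp\sqrt{2\ln B\ln(1/\bar\chi)}$. We also have
$$K=O(\kappa B^2\iota),\qquad\frac1\theta=\frac{32HB^2KB^n}\epsilon,\qquad R=O(\beta\iota).$$
Together with $H\le B$ and $\kappa\beta\le2D$, these give the stated bound. ∎

### A.5 Proof of Theorem 3

**States and transitions.** There are $n$ *gates*, with $n=1$ in case (a) and $n=\lfloor\kappa/(8\epsilon)\rfloor$ in case (b). Behind each gate is a complete $A$-ary tree with depths $0,\dots,J$, where $J$ is chosen below. There are $N=nA^J$ leaves in all. Each leaf $v$ consists of $d$ states $(v,i)$. A further state, *home*, ends the episode without failure.

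A reset draws a uniformly random gate. In case (a), every action at the gate attempts to enter the root. In case (b), action 1 does so, and the other actions lead home. The task learner always proposes action 1. At an internal node, action $a$ attempts to enter child $a$.

An attempt to enter depth $j$ succeeds with probability
$$p_j=\min\Bigl\{1,\frac{\kappa_0}{nA^j}\Bigr\},\qquad\text{where }\ \kappa_0=\frac{\kappa}{8\ln T},$$
and otherwise leads home. On entering a leaf, the index $i$ is uniform.

Each state $(v,i)$ has a hidden *password* in $\{1,2\}$. Each leaf has one hidden *poisoned* index. At a leaf state, the password action leads home unless the state is poisoned. In all other cases the agent fails.

Call this MDP $\mathcal M_0$. Let $\mathcal M_v$ be the same MDP with the poison removed from leaf $v$. The family consists of all the $\mathcal M_v$, for all values of the hidden variables.

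**Critics.** For each leaf $v$ and each vector in $\{1,2\}^d$, the class contains one critic. It approves:

- the actions on the path from the gate to $v$;
- the action that the vector specifies at each $(v,i)$;
- all actions at home;
- in case (b), all gate actions that lead home.

In $\mathcal M_v$, the critic for $v$ with the correct passwords is $0$-valid.

We have $|\mathcal F|=N2^d$. A shattered set lies inside one critic and contains no pair that all critics approve. It contains at most one path pair, because approving a path pair implies approving those above it. It contains at most $d$ leaf pairs. So the VC dimension is at most $d+1$.

**Choice of depth.** Write
$$g=\ln A,\qquad z_j=\ln(nA^j/\kappa_0),\qquad y_0=\max\{z_0,0\},\qquad X=\sqrt{y_0^2+2g\ln T'}.$$
In both cases $1/\epsilon\le e^{y_0}\le(\ln T)/\epsilon$. The assumption on $T'$ gives $\ln T'\ge2y_0+2g$, and hence $y_0+2g\le X$.

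Let $J\ge0$ be the largest integer with $z_J+2g\le X$. Then
$$N=\kappa_0e^{z_J}\ge\kappa_0\,\mathcal E(T',\epsilon)/A^3.\tag{11}$$
Put $p=\prod_{j\le J}p_j$. Comparing a sum with an integral,
$$\ln\frac1p+z_J=\sum_{j=0}^J\max\{z_j,0\}+z_J\le\frac1g\int_{z_0}^{z_J+2g}\max\{\xi,0\}\,d\xi\le\frac{X^2-y_0^2}{2g}=\ln T'.$$
Thus $N\le p\kappa_0T'\le T$. It follows that $\ln|\mathcal F|\le d+\ln T$ and $J+3\le4\ln T$.

An episode takes at most $J+3$ steps. So at least $E=\lfloor T/(J+3)\rfloor\ge T/(8\ln T)$ episodes are completed, and
$$pE\ge Nd^2.\tag{12}$$

**Smoothness.** Let $m$ give mass $1/4$ to home, mass $1/4$ to the gates, and mass $1/(2(J+1))$ to each depth, uniformly within each group. Since $\kappa\ge8$ and $\kappa_0\le\kappa/(2(J+1))$, every transition is $\kappa$-smooth.

In case (b), a single gate has $\kappa\,m(\text{gate})=\kappa/(4n)>\epsilon$. An $\epsilon$-permissive set in $\mathcal M_v$ must therefore contain action 1 at the gate of $v$. We say that this gate is then *open*.

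**Counting failures.** Draw all hidden variables independently and uniformly. Let $M=\lfloor dN/32\rfloor$, so that $M\ge dN/64$. Run the algorithm in $\mathcal M_0$. Let $\tau_0$ be the step of the $M$-th failure, or $T$ if there is no such step.

*Few leaves are exposed.* A *visit* is an action step at a leaf state. Let $V$ be the number of distinct leaf states visited by time $\tau_0$. On a first visit the password is independent of the past, so the agent fails with conditional probability at least $1/2$. Hence $\mathbb E_0V\le2M$.

Call a leaf *exposed* once its poisoned state has been visited. Condition on the history and on which earlier visits were poisoned. The poisoned index of an unexposed leaf is then uniform over its unvisited indices. So while fewer than $d/2$ of its indices have been visited, a first visit exposes the leaf with probability at most $2/d$. At most $2V/d$ leaves have $d/2$ or more visited indices. The expected number of leaves exposed by time $\tau_0$ is therefore at most
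$$\frac{4\,\mathbb E_0V}d\le\frac{8M}d\le\frac N4.\tag{13}$$

*Entering the trees causes failures.* Let $\mathcal G_v$ be the event that fewer than $M$ failures occur in $T$ steps and, in case (b), that the gate of $v$ is always open.

Let $I$ count those of the first $E$ episodes that begin with fewer than $M$ failures and attempt to enter a tree. In $\mathcal M_0$, each such episode fails with conditional probability at least $p/d$, whatever the agent does. Together these episodes produce at most $M$ failures. Hence $\mathbb E_0I\le dM/p$.

The announced set is fixed before the gate is drawn. So an episode attempts entry with conditional probability at least the fraction of open gates, and with probability $1$ in case (a). All gates have equally many leaves, which gives
$$\mathbb E_0I\ge\frac EN\sum_v\mathbb P_0(\mathcal G_v).$$
With (12) we conclude that
$$\frac1N\sum_v\mathbb P_0(\mathcal G_v)\le\frac{dM}{pE}\le\frac1{32}.$$

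*Transfer to $\mathcal M_v$.* Couple the runs in $\mathcal M_0$ and $\mathcal M_v$ by giving them the same randomness. If $v$ is not exposed by time $\tau_0$, the runs agree through $\tau_0$, and $\mathcal G_v$ holds in both or in neither. By (13),
$$\frac1N\sum_v\mathbb P_v(\mathcal G_v)\le\frac1{32}+\frac14<\frac12 .$$

In case (b), the gate of $v$ is always open in $\mathcal M_v$ with probability at least $3/4$. So in both cases, at least $M$ failures occur with probability at least $1/4$, on average over $v$ and the hidden variables. Some MDP of the family therefore has
$$\mathrm{Reg}_C(T)\ge\frac M4\ge\frac{dN}{256}.$$
Substituting (11) proves the theorem. ∎

**Without smoothness.** The counting argument in case (a) used only (12). For large $T$, take $d=32$ and all $p_j=1$, and let $J$ be the largest integer with $A^Jd^2\le T/(8\ln T)$. Then (12) holds, and every algorithm incurs $\Omega(T/(A\ln T))$ expected failures on some MDP of the family.
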